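\documentclass[aps,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{Near Equality Beyond Chains:\\
Range Doubling for the Hyperchain Entanglement Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pure state of $n$ parties on a line saturates the hyperchain entanglement inequality with overlap $m$ precisely when regions separated by $m$ parties are uncorrelated. We ask whether a small deficit places the state near one that is exactly uncorrelated across $r$ parties, uniformly in the local dimensions and with enlargement of the local spaces allowed. For fixed $1\le m\le r\le n-2$, this holds if and only if $r\ge2m-1$ or $n\le2r-m+2$. In every other case we construct states whose deficit, and whose fidelity with all such pure or mixed states, are polynomially small in the local dimension. The dimension-independent stability known for the cycle inequality therefore fails for the hyperchain inequality whenever $m\ge2$ and $n\ge m+3$. With at least $3m-1$ parties, it returns only when the range is raised to $2m-1$. For $m\le r\le2m-2$, a second family, of bounded local dimension, rules out bounds independent of $n$. Applications give qubit chains whose deficit and fidelity are exponentially small in $m$ for $r\le(2-\eta)m$ with fixed $\eta>0$, and bipartite channels that signal arbitrarily little in diamond norm but are almost perfectly distinguishable from each non-signalling channel.
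\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Equality in an entropy inequality often determines how a quantum state is built. The standard example is strong subadditivity (SSA) \cite{LR73}, whose equality states are the quantum Markov chains \cite{HJPW04}. Measured or computed entropies give equality only up to an error, so one wants to know how much of the structure survives a small deficit. For many-body systems, a useful answer should not deteriorate with the local dimensions.

Gharahi \cite{Gharahi26} recently organized a family of entanglement inequalities for pure states by graphs and hypergraphs. For the inequality attached to a cycle on at least four parties, he showed that a state $|\psi\rangle$ with deficit $\Delta_{\mathrm{EEI}}$ satisfies
\begin{equation}\label{intro:EEI}
|\langle\Phi|\psi\rangle|^2\ge2^{-\Delta_{\mathrm{EEI}}}
\end{equation}
for some equality state $|\Phi\rangle$. Neither the number of parties nor their dimensions enters this estimate.

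The same work treats overlapping intervals on a line through the Hyperchain Entanglement Inequality (HCEI), an instance of the Markov entropy decomposition \cite{PH11}. At overlap $m$, its deficit is
\begin{equation}\label{intro:deficit}
\Delta_m(\psi)=\sum_{j=1}^{n-m-1}
\cI(A_1\cdots A_j:A_{j+m+1}\mid A_{j+1}\cdots A_{j+m})\ge0 .
\end{equation}
From a small $\Delta_m$, Ref.~\cite{Gharahi26} obtains approximate sequential recovery by means of Ref.~\cite{FR15}, and distinguishes this from closeness to an equality state. We determine how far that conclusion can be improved toward Eq.~\eqref{intro:EEI}.

A pure state has $\Delta_r=0$ exactly when it has \emph{range at most $r$}, meaning that the two sides of every interval of $r$ parties are in a product state. Let $\cF_r(\psi)$ be the supremum of $\langle\psi|\sigma|\psi\rangle$ over states $\sigma$ of range at most $r$. We allow $\sigma$ to be mixed and to live on larger local spaces, so a shortage of dimensions cannot be the obstruction. Taking $r>m$ relaxes the target further.

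Our main result is a dichotomy for $1\le m\le r\le n-2$. If $r\ge2m-1$ or $n\le2r-m+2$, a standard application of Uhlmann's theorem gives
\begin{equation}\label{intro:positive}
1-\cF_r(\psi)\le(n/m)^2\ln2\;\Delta_m(\psi).
\end{equation}
In all other cases, put $k=r-m+1$. For each prime power $q$ we construct a pure state, with local dimensions at most $q^{3^{k+1}}$, for which
\begin{equation}\label{intro:negative}
\Delta_m(\psi)\le\frac{2^k\log_2q}{q},
\qquad\qquad
\cF_r(\psi)\le\frac{(k+1)^2}{q}.
\end{equation}
Thus five parties already admit states that almost saturate the HCEI at $m=2$ and are almost orthogonal to all of its equality states. For $m\ge2$ and $n\ge3m-1$, the smallest range that can be guaranteed is exactly $2m-1$.

Independence of the number of parties fails separately. For fixed $m\le r\le2m-2$, we find states of bounded local dimension with $\cF_r\le1/n$ and $\Delta_m=O(n^{-1/k}\log^2n)$. Dividing large parties into qubits shows that the factor two in the range is also necessary for qubit chains as $m\to\infty$. A variant of the five-party state gives a bipartite channel that cannot signal in one direction, signals at most $1/q$ in the other, and has squared Choi fidelity at most $6/q$ with every non-signalling channel.

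The closest earlier results are of three kinds. First, a \emph{mixed} tripartite state with small conditional mutual information can be far from all Markov chains, in relative entropy \cite{ILW08} and in trace distance \cite{CSW12}. For a pure tripartite state, Uhlmann's theorem \cite{Uhlmann76} excludes this once the middle party may be enlarged. Each condition that we consider can therefore be repaired on its own, and the obstruction lies in repairing overlapping conditions together. Second, Collins \cite{Collins26} disproved simultaneous typicality and simultaneous min-entropy smoothing for overlapping marginals. Those statements constrain entropies of marginals, whereas ours concern their exact factorization and the range at which it can be imposed. Third, positive rounding theorems increase the range. Dalzell and Brand\~ao \cite{DB19} approximate states with decaying correlations by disentangling disjoint blocks, which is the idea behind Eq.~\eqref{intro:positive}. Ranard, Walter, and Witteveen \cite{RWW26} round approximate quantum cellular automata of range one on a circle to exact ones of range three. To our knowledge, the sharp threshold for states and the counterexample for channels are new.

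The construction passes a classical signal through a row of switches held in superposition. The signal crosses $m$ consecutive switches only for rare settings. Exact factorization, however, forces an approximating state to imitate the given state on these rare settings too, including those for which the signal crosses the entire row. The proof combines a hybrid argument \cite{BBBV97} with the spectral gap of a projective plane \cite{Alon86}. Its use of local changes of a coherent input is in the spirit of the attacks on quantum bit commitment \cite{Mayers97,LC97}.

Section~\ref{sec:prelim} collects notation and relates the deficit to the range. Section~\ref{sec:main} proves the rounding bound, constructs the counterexamples, and treats bounded local dimension. Section~\ref{sec:applications} covers the five-party example, qubit chains, and channels. Section~\ref{sec:conclusion} lists the remaining questions.

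\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy and Fidelity}

All Hilbert spaces are finite dimensional, and entropies are in bits. We write $\cS$ for von Neumann entropy, $H$ for Shannon entropy, and $\cI$ for mutual information, conditional or not. The root fidelity is $F(\varrho,\sigma)=\|\sqrt\varrho\sqrt\sigma\|_1$. Besides SSA, we use the following standard facts.

By Uhlmann's theorem \cite{Uhlmann76}, given a purification of $\varrho$ and a sufficiently large purifying space, $\sigma$ has a purification whose overlap with it is $F(\varrho,\sigma)$. Relative entropy is at least $-2\log_2F$ \cite{MDSFT13}, and hence
\begin{equation}\label{fidelity-MI}
F(\varrho_{LR},\varrho_L\otimes\varrho_R)^2\ge2^{-\cI(L:R)}.
\end{equation}
Finally, $\frac12\|\varrho-\sigma\|_1\ge1-F(\varrho,\sigma)$ \cite{FG99}, and for pure states this distance equals $\sqrt{1-F^2}$.

We often omit kets. A vector $\phi$, not necessarily normalized, \emph{factorizes across} disjoint subsystems $(L,R)$ if its reduced operator on $LR$ is a tensor product. For operators $X$ on $L$ and $Y$ on $R$, the vector $XY\phi$ then factorizes too, and
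\begin{equation}\label{norm-product}
\|XY\phi\|\,\|\phi\|=\|X\phi\|\,\|Y\phi\|.
\end{equation}
When local spaces are enlarged, operators defined on the original spaces are extended by zero.

\subsection{Windows and Range}

Write $A_{[i,j]}=A_i\cdots A_j$. A \emph{window of length $r$} is a subsystem $A_{[j+1,j+r]}$ with $1\le j\le n-r-1$. Its \emph{sides} are $L=A_{[1,j]}$ and $R=A_{[j+r+1,n]}$. A density operator $\sigma$ has \emph{range at most $r$} if $\sigma_{LR}=\sigma_L\otimes\sigma_R$ for every window of length $r$. For a pure state $\psi\in\bigotimes_j\mathcal H_j$, define
\begin{equation}
\cF_r(\psi)\coloneqq\sup_\sigma\,\langle\psi|\sigma|\psi\rangle,
\end{equation}
where $\sigma$ runs over states of range at most $r$ on arbitrary finite-dimensional local spaces $\mathcal K_j\supseteq\mathcal H_j$. We also put
\begin{equation}
\cI^{(m)}_j\coloneqq\cI(A_{[1,j]}:A_{[j+m+1,n]}),
\qquad
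\Sigma_m(\psi)\coloneqq\sum_{j=1}^{n-m-1}\cI^{(m)}_j .
\end{equation}

\begin{lemma}[Window Form of the Deficit]\label{lem:window}
Every pure state satisfies
\begin{equation}
\max_j\cI^{(m)}_j\le\Delta_m(\psi)\le\Sigma_m(\psi).
\end{equation}
In particular, $\Delta_m(\psi)=0$ if and only if $\psi$ has range at most $m$.
\end{lemma}
\begin{proof}
Let $\delta_j$ be the $j$th term in Eq.~\eqref{intro:deficit}. For a pure state on $LWR$, one has $\cI(L:R)=\cI(L:R\mid W)$. The chain rule therefore gives
\begin{equation*}
\cI^{(m)}_j=\sum_{i=j}^{n-m-1}
\cI\bigl(A_{[1,j]}:A_{i+m+1}\mid A_{[j+1,i+m]}\bigr).
\end{equation*}
The term with $i=j$ is $\delta_j$. For $i>j$, adding the nonnegative quantity $\cI(A_{[j+1,i]}:A_{i+m+1}\mid A_{[i+1,i+m]})$ to the $i$th term gives $\delta_i$. Hence $\delta_j\le\cI^{(m)}_j\le\sum_{i\ge j}\delta_i$.
\end{proof}

\begin{lemma}[Concatenation]\label{lem:concat}
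Let $m\le r$, and place two pure states $\psi,\psi'$, each on at least $r+2$ parties, one after the other on the line. Then
\begin{equation}
\Sigma_m(\psi\otimes\psi')=\Sigma_m(\psi)+\Sigma_m(\psi'),
\qquad
\cF_r(\psi\otimes\psi')\le\cF_r(\psi)\,\cF_r(\psi').
\end{equation}
\end{lemma}
\begin{proof}
Mutual information is additive, and a factor contributes to a window only if it meets both sides. This proves the identity.

If $\sigma$ has range at most $r$, so does its marginal on the first segment. Projecting that segment onto $\psi$ thus succeeds with probability at most $\cF_r(\psi)$. The projection acts on the left side of every window of the second segment. The resulting state of the second segment therefore has range at most $r$, which gives the inequality.
\end{proof}

\subsection{Projective Planes}

For a prime power $q$, let $V=\Fq^3$. Its one-dimensional subspaces $a$ are \emph{points}, and its two-dimensional subspaces $b$ are \emph{lines}. There are $M=q^2+q+1$ of each. A uniformly random pair is incident, $a\subset b$, with probability $(q+1)/M\le1/q$. Fix a basis of $V$, of each point, and of each line.

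Let $N$ be the incidence matrix and $J$ the $M\times M$ all-ones matrix, and set
\begin{equation}
C^0\coloneqq\frac{J}{M},\qquad C^1\coloneqq\frac{N}{q+1}.
\end{equation}
All row and column sums of $N$ are $q+1$, and $NN^{T}=q\,\mathbb{I}+J$. In operator norm, it follows that
\begin{equation}\label{gap}
\|C^1\|=1,\qquad
\|C^0-C^1\|=\frac{\sqrt q}{q+1}\le\frac1{\sqrt q}.
\end{equation}

\section{Stability and Instability}\label{sec:main}

\subsection{Rounding on Disjoint Windows}

We start with the positive direction. The argument is the familiar disentangling of blocks (compare Ref.~\cite{DB19}), and we make no attempt to optimize its dependence on $n$.

\begin{proposition}[Disjoint-Window Rounding]\label{prop:round}
Let $1\le m\le r\le n-2$, and suppose that $r\ge2m-1$ or $n\le2r-m+2$. For every pure state $\psi$ there is a pure state $\phi$, on enlarged local spaces, with $\Delta_r(\phi)=0$ and
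\begin{equation}
1-|\langle\phi|\psi\rangle|^2\le(n/m)^2\ln2\;\Delta_m(\psi).
\end{equation}
\end{proposition}
\begin{proof}
There are at most $n/m$ disjoint windows of length $m$ such that each window of length $r$ contains one of them. If $r\ge2m-1$, take the blocks $A_{[(i-1)m+2,\,im+1]}$ for $1\le i\le\lfloor(n-2)/m\rfloor$. If $n\le2r-m+2$, all windows of length $r$ contain $A_{[n-r,r+1]}$. This interval has at least $m$ parties, so one window suffices.

Let $W$ be a chosen window with sides $L,R$. Enlarge a party of $W$ and replace the state by the closest purification of $\varrho_L\otimes\varrho_R$. By Eq.~\eqref{fidelity-MI}, the change in trace distance is at most $\sqrt{\ln2\;\cI(L:R)}$. The marginals $\varrho_L$ and $\varrho_R$ are preserved. For a window $W'\subset L$ with sides $L',R'$, purity gives
\begin{equation*}
\cI(L':R')=\cS(\varrho_{L'})+\cS(\varrho_{L'W'})-\cS(\varrho_{W'}),
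\end{equation*}
which depends only on $\varrho_L$. The same reasoning applies to windows inside $R$. Thus the replacement leaves the mutual information across every other chosen window unchanged.

Treat the chosen windows in turn. By Lemma~\ref{lem:window}, each step costs at most $\sqrt{\ln2\;\Delta_m(\psi)}$. The final state has range at most $r$, and the triangle inequality gives the bound.
\end{proof}

\subsection{Consequences of Exact Factorization}

The lower bounds rest on two estimates. The first converts exact factorization into a bound involving an operator norm, which can be small even for a matrix that puts large weight on a few entries.

\begin{lemma}[Factorization Bounds]\label{lem:fact}
Let $\phi$ factorize across $(L,R)$.
\begin{enumerate}
\item[(a)] Let $U_a$ be operators on $L$ with $\sum_aU_aU_a^\dagger\le\mathbb I$. Let $Q_b$ be mutually orthogonal projectors on $R$, and let $\chi_b=Q_b\chi_b$ be unit vectors of the whole system. Then every real matrix $C$ satisfies
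\begin{equation}
\Bigl|\sum_{a,b}C_{ab}\langle U_a\chi_b|\phi\rangle\Bigr|\le\|C\|\,\|\phi\|.
\end{equation}
\item[(b)] Let $(S_x)_{x\in Z}$ and $(T_x)_{x\in Z}$ be families of mutually orthogonal projectors on $L$ and $R$, respectively. If $\xi=\sum_xS_xT_x\xi$ and $\|S_xT_x\xi\|^2=1/|Z|$ for every $x$, then
\begin{equation}
|\langle\xi|\phi\rangle|\le|Z|^{-1/2}\|\phi\|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\|\phi\|=1$. For (a), the operator $X_b=\sum_aC_{ab}U_a^\dagger$ acts on $L$, and the sum in question is $\sum_b\langle\chi_b|Q_bX_b\phi\rangle$. By Eq.~\eqref{norm-product} and Cauchy--Schwarz, its modulus is at most
\begin{equation*}
\sum_b\|Q_b\phi\|\,\|X_b\phi\|
\le\Bigl(\sum_b\Bigl\|\sum_aC_{ab}U_a^\dagger\phi\Bigr\|^2\Bigr)^{1/2}
\le\|C\|\Bigl(\sum_a\|U_a^\dagger\phi\|^2\Bigr)^{1/2}
\le\|C\|.
\end{equation*}
For (b), the same two tools give
\begin{equation*}
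|\langle\xi|\phi\rangle|\le|Z|^{-1/2}\sum_x\|S_x\phi\|\,\|T_x\phi\|\le|Z|^{-1/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Controlled Chains}

Both families of counterexamples have the same layout. Fix $k\ge1$. Consider independent \emph{controls}
\begin{equation*}
c=(c_1,\ldots,c_{2k})=(u_1,\ldots,u_k,v_1,\ldots,v_k)
\end{equation*}
and \emph{signals} $z_j\in Z_j$ for $0\le j\le2k$, all taking finitely many values, with joint law
\begin{equation}\label{law}
\Pr(c,z)=\frac1{|Z_0|}\prod_{j=1}^{2k}\Pr(c_j)\,K_j(z_j\mid z_{j-1},c_j).
\end{equation}
For each value of $c_j$, the stochastic matrix $K_j$ is required to map the uniform distribution on $Z_{j-1}$ to the uniform distribution on $Z_j$. Each individual signal is therefore uniform and independent of $c$.

Record these variables in $3k+2$ parties $B_0,\ldots,B_{3k+1}$ as follows:
\begin{equation*}
\begin{array}{c|c|c|c}
B_0 & B_j\ \ (1\le j\le2k) & B_{2k+1} & B_{2k+1+t}\ \ (1\le t\le k)\\ \hline
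u_1,\ldots,u_k,\ z_0 & z_{j-1},\ c_j,\ z_j & z_{2k} & v_t
\end{array}
\end{equation*}
Every variable is recorded in two parties whose indices differ by at most $k+1$. If $|c,z\rangle$ denotes the resulting product basis vector, the \emph{controlled chain state} is
\begin{equation}\label{controlled}
\psi=\sum_c\sqrt{\Pr(c)}\;\psi_c,
\qquad
\psi_c=\sum_z\sqrt{\Pr(z\mid c)}\;|c,z\rangle .
\end{equation}
The vectors $\psi_c$ are orthonormal. Let $P_{t,a}$ project onto $u_t=a$ in $B_0$, and let $Q_{t,b}$ project onto $v_t=b$ in $B_{2k+1+t}$.

The windows of length $2k$ have sides
\begin{equation}
L_t\coloneqq B_{[0,t]},\qquad
R_t\coloneqq B_{[2k+1+t,\,3k+1]},\qquad 0\le t\le k.
\end{equation}
Every $P_{s,a}$ acts on $L_t$, and $Q_{s,b}$ acts on $R_t$ whenever $s\ge t$. We call a unit vector $\phi$ on enlarged local spaces \emph{admissible} if it factorizes across $(L_t,R_t)$ for all $0\le t\le k$.

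\begin{lemma}[Local Change of a Control]\label{lem:switch}
For $1\le t\le k$ there are operators $U_t(a,a')$ on $L_t$, indexed by values of $u_t$, with the following properties. The vector $U_t(a,a')\psi_c$ is zero unless $u_t=a'$, in which case it is $\psi_{\tilde c}$, where $\tilde c$ is $c$ with $u_t$ replaced by $a$. Moreover,
\begin{equation}\label{matrix-units}
U_t(a,a')\,U_t(a,a'')^\dagger=\delta_{a'a''}\,U_t(a,a),
\qquad
0\le\sum_aU_t(a,a)\le\mathbb I .
\end{equation}
\end{lemma}
\begin{proof}
Since $z_t$ is uniform given the controls, Eq.~\eqref{law} gives
\begin{equation*}
\Pr(z\mid c)=\Pr(z_{<t}\mid z_t,u_{\le t})\;|Z_t|^{-1}\;\Pr(z_{>t}\mid z_t,c_{>t}).
\end{equation*}
Consequently,
\begin{equation*}
\psi_c=|Z_t|^{-1/2}\sum_{z_t}|\lambda(u_{\le t},z_t)\rangle\otimes|\kappa(c_{>t},z_t)\rangle .
\end{equation*}
Here $\lambda$ lives on all registers of $L_t$ except the copies of $u_{>t}$ in $B_0$, and $\kappa$ lives on the remaining registers. The unit vectors $\lambda(u_{\le t},z_t)$ record their labels and are therefore orthonormal. All claims hold for
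\begin{equation*}
U_t(a,a')=\sum_{u_{<t},\,z_t}|\lambda(u_{<t},a,z_t)\rangle\langle\lambda(u_{<t},a',z_t)|.\qedhere
\end{equation*}
\end{proof}

To reach every pair $m\le r\le2m-2$, we pad the chain. Put
\begin{equation}\label{parameters}
k=r-m+1,\qquad e=2m-2-r,
\end{equation}
so that $m=k+1+e$ and $r=2k+e$. Insert $e$ one-dimensional parties between $B_k$ and $B_{k+1}$, and append any number of them after $B_{3k+1}$. The resulting state $\tilde\psi$ can have any number $n\ge3k+2+e=2r-m+3$ of parties.

\begin{lemma}[Deficit and Fidelity of a Controlled Chain]\label{lem:pad}
The padded state satisfies
\begin{equation}\label{chain-deficit}
\Sigma_m(\tilde\psi)\le\sum_{t=1}^k\cI(z_{t-1}:z_{k+t}\mid c).
\end{equation}
If $|\langle\psi|\phi\rangle|\le\theta$ for every admissible $\phi$, then $\cF_r(\tilde\psi)\le\theta^2$.
\end{lemma}
\begin{proof}
Number the padded chain from zero, and consider its window of length $m$ that starts at position $j+1$. Apart from one-dimensional parties, the sides of this window are contained in
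\begin{equation*}
L=B_{[0,j]},\qquad R=B_{[j+k+2,\,3k+1]}.
\end{equation*}
It suffices to bound $\cI(L:R)$ for $0\le j\le2k-1$, because $R$ is empty for larger $j$.

Let $W$ be the window between $L$ and $R$. No variable is recorded in both $L$ and $R$. Let $X$ list the variables recorded in both $L$ and $W$, and let $Y$ list those recorded in both $W$ and $R$. Then $X$ consists of $z_j$ and a set $c_S$ of controls. The list $Y$ consists of a disjoint set $c_T$ of controls, together with $z_{j+k+1}$ if $j\le k-1$.

By Eq.~\eqref{law}, given $z_i$, the variables $(z_{<i},c_{\le i})$ are independent of $(z_{>i},c_{>i})$. Taking $i=j$ shows that, given $X$, the variables recorded only in $L$ are independent of all others. Taking $i=j+k+1$ gives the same statement for $Y$ and $R$ when $j\le k-1$. For $j\ge k$, no variable is recorded only in $R$. Hence
\begin{equation*}
\psi=\sum_{X,Y}\sqrt{\Pr(X,Y)}\;|\alpha_X\rangle_L|\gamma_{X,Y}\rangle_W|\beta_Y\rangle_R
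\end{equation*}
with three orthonormal families, and so $\cI(L:R)=\cI(X:Y)$.

For $j\ge k$ this vanishes, since $z_j$ is independent of the controls. For $j\le k-1$, write $z'=z_{j+k+1}$. Then
\begin{equation*}
\cI(X:Y)=H(z_j)+H(z')-H(z_j,z'\mid c_S,c_T)\le\cI(z_j:z'\mid c).
\end{equation*}
Summing over $j=t-1$ proves Eq.~\eqref{chain-deficit}.

Now let $\sigma$ have range at most $r$ on the padded chain, and let $\phi$ purify it. For some unit vector $\zeta$ of the purifying system, $\langle\tilde\psi|\sigma|\tilde\psi\rangle=|\langle\tilde\psi\otimes\zeta|\phi\rangle|^2$. Merge the purifying system and the inserted parties into $B_{k+1}$, which lies in every window of length $2k$. Merge the appended parties into $B_{3k+1}$. Before merging, $L_t$ and $R_t$ were separated by $2k+e=r$ parties, so $\phi$ is admissible. The vector $\tilde\psi\otimes\zeta$ is $\psi$ embedded in these enlarged local spaces, and the second claim follows.
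\end{proof}

\subsection{Range Doubling}

We now take the controls from a projective plane. Let $u_1,\ldots,u_k$ be uniformly random points and $v_1,\ldots,v_k$ uniformly random lines. They determine subspaces of $V^{\otimes k}$,
\begin{align}
V_j&\coloneqq V^{\otimes j}\otimes u_{j+1}\otimes\cdots\otimes u_k,
&&0\le j\le k,\\
V_{k+t}&\coloneqq v_1\otimes\cdots\otimes v_t\otimes V^{\otimes(k-t)},
&&0\le t\le k,
\end{align}
which satisfy $V_0\subset\cdots\subset V_k\supset\cdots\supset V_{2k}$. Choose a uniformly random linear functional $f$ on $V^{\otimes k}$, independently of the controls. Let $z_j\in Z_j=\Fq^{\dim V_j}$ list the values of $f$ on the tensor product basis of $V_j$.

For $j\le k$, the signal $z_{j-1}$ is obtained from $z_j$ by contracting the $j$th index with the basis vector of $u_j$. Likewise, $z_{k+t}$ is obtained from $z_{k+t-1}$ by restricting the $t$th index to $v_t$. Each of these maps is linear, surjective, and determined by the single control named. The law thus has the form of Eq.~\eqref{law}, with $K_j$ uniform on a fiber for $j\le k$ and deterministic for $j>k$. We call the resulting state the \emph{incidence chain}.

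\begin{proposition}[Incidence Chain]\label{prop:incidence}
The incidence chain $\psi$ has local dimensions at most $q^{3^{k+1}}$ and satisfies
\begin{equation}\label{incidence-MI}
\sum_{t=1}^k\cI(z_{t-1}:z_{k+t}\mid c)\le\frac{(2^k-1)\log_2q}{q}.
\end{equation}
Every admissible vector $\phi$ obeys
\begin{equation}\label{incidence-overlap}
|\langle\psi|\phi\rangle|\le\frac{k+1}{\sqrt q}.
\end{equation}
\end{proposition}
\begin{proof}
Since $M\le q^3$ and $\dim V_j\le3^k$, the party $B_0$ has dimension at most $q^{3k+1}$, and each other party has dimension at most $q^{2\cdot3^k+3}$. Both are at most $q^{3^{k+1}}$.

The restrictions of a uniformly random functional to two subspaces have mutual information $\log_2q$ times the dimension of their intersection. Here
\begin{equation*}
V_{t-1}\cap V_{k+t}
=v_1\otimes\cdots\otimes v_{t-1}\otimes(u_t\cap v_t)\otimes u_{t+1}\otimes\cdots\otimes u_k .
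\end{equation*}
This space has dimension $2^{t-1}$ if $u_t\subset v_t$, and is zero otherwise. Incidence has probability at most $1/q$, which proves Eq.~\eqref{incidence-MI}.

For the overlap, we move the pairs $(u_s,v_s)$ onto incident pairs one at a time, starting from $s=k$. Define the vectors
\begin{equation}
\Psi_t\coloneqq\sum_{u,v}\ \prod_{s\le t}C^0_{u_sv_s}\prod_{s>t}C^1_{u_sv_s}\ \psi_{(u,v)},
\qquad0\le t\le k.
\end{equation}
Then $\Psi_k=\psi$, while the others are not normalized. For $w=(u_{>t},v_{>t})$, put
\begin{equation*}
\Gamma(w)=\prod_{s>t}C^1_{u_sv_s},\qquad
P_{u_{>t}}=\prod_{s>t}P_{s,u_s},\qquad
Q_{v_{>t}}=\prod_{s>t}Q_{s,v_s},\qquad
\phi_w=P_{u_{>t}}Q_{v_{>t}}\phi .
\end{equation*}
The two projectors act on $L_t$ and $R_t$, respectively. Hence $\phi_w$ factorizes across $(L_t,R_t)$, and Eq.~\eqref{norm-product} gives
\begin{equation}\label{weight}
\sum_w\Gamma(w)\,\|\phi_w\|
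=\sum_{u_{>t},v_{>t}}\Gamma(w)\,\|P_{u_{>t}}\phi\|\,\|Q_{v_{>t}}\phi\|
\le\bigl\|(C^1)^{\otimes(k-t)}\bigr\|=1 .
\end{equation}
The inequality holds because each of the two lists of norms has Euclidean length at most one.

Fix $1\le t\le k$. Let $\xi_{w,a,b}$ be the unit vector obtained by summing $M^{-(t-1)}\psi_{(u,v)}$ over $u_{<t}$ and $v_{<t}$, with $u_t=a$, $v_t=b$, and the later controls given by $w$. Then
\begin{equation*}
\langle\Psi_t-\Psi_{t-1}|\phi\rangle
=\sum_w\Gamma(w)\sum_{a,b}(C^0-C^1)_{ab}\,\langle\xi_{w,a,b}|\phi_w\rangle .
\end{equation*}
Choose a point $a_0$. By Lemma~\ref{lem:switch}, $\xi_{w,a,b}=U_t(a,a_0)\,\xi_{w,a_0,b}$, and $\xi_{w,a_0,b}$ lies in the range of $Q_{t,b}$. Lemma~\ref{lem:fact}(a) therefore applies to $\phi_w$ with $U_a=U_t(a,a_0)$, $Q_b=Q_{t,b}$, and $\chi_b=\xi_{w,a_0,b}$. Together with Eqs.~\eqref{gap} and~\eqref{weight}, it yields
\begin{equation}\label{hybrid-step}
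|\langle\Psi_t-\Psi_{t-1}|\phi\rangle|\le q^{-1/2}.
\end{equation}

It remains to bound $\langle\Psi_0|\phi\rangle=\sum_w\Gamma(w)\langle\psi_w|\phi_w\rangle$, where now $w=(u,v)$. If $\Gamma(w)\ne0$, all $k$ pairs are incident, so $V_0\subset V_{2k}$. In $\psi_w$, the uniform symbol $z_0\in\Fq$ is then a function of $z_{2k}$. These two signals are recorded in $L_0$ and $R_0$. Let $S_x$ project onto $z_0=x$, and let $T_x$ project onto the values of $z_{2k}$ for which the function equals $x$. Lemma~\ref{lem:fact}(b) gives $|\langle\psi_w|\phi_w\rangle|\le q^{-1/2}\|\phi_w\|$. By Eq.~\eqref{weight}, $|\langle\Psi_0|\phi\rangle|\le q^{-1/2}$. Adding the $k$ instances of Eq.~\eqref{hybrid-step} proves Eq.~\eqref{incidence-overlap}.
\end{proof}

\begin{theorem}[Range-Doubling Theorem]\label{thm:main}
Let $1\le m\le r\le n-2$.
\begin{enumerate}
\item[(i)] If $r\ge2m-1$ or $n\le2r-m+2$, every pure $n$-partite state satisfies
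\begin{equation}
1-\cF_r(\psi)\le(n/m)^2\ln2\;\Delta_m(\psi).
\end{equation}
\item[(ii)] Otherwise, let $k=r-m+1$. For every prime power $q$ there is a pure $n$-partite state, with local dimensions at most $q^{3^{k+1}}$, such that
\begin{equation}
\Delta_m(\psi)\le\frac{2^k\log_2q}{q},
\qquad\qquad
\cF_r(\psi)\le\frac{(k+1)^2}{q}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:round}. In part (ii), $r\le2m-2$ and $n\ge2r-m+3$, so the incidence chain can be padded to $n$ parties with the parameters in Eq.~\eqref{parameters}. Apply Proposition~\ref{prop:incidence} and Lemmas~\ref{lem:pad} and~\ref{lem:window}.
\end{proof}

\begin{remark}
For $r=m$, case (i) covers only the ordinary chain, $m=1$, and the case $n=m+2$ of a single window. In every other case, no function of $n$, $m$, and $\Delta_m$ that tends to zero with the deficit bounds the distance to the HCEI equality states. The states in (ii) still admit the sequential recovery of Ref.~\cite{Gharahi26}, with error tending to zero as $q\to\infty$.
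\end{remark}

\begin{remark}
The order of the hybrid steps matters. At step $t$, only controls with index greater than $t$ are fixed, and they are read on the sides of the window. Fixing $v_s$ for $s<t$ would require a measurement inside the window, which can destroy the factorization of $\phi$.
\end{remark}

\subsection{Bounded Local Dimension}

Theorem~\ref{thm:main} fixes the number of parties and lets their dimensions grow. We next exchange these roles, using a controlled chain with binary variables. Each control equals $1$ with probability $p\in(0,1)$. If $c_j=1$, then $z_j=z_{j-1}$. If $c_j=0$, then $z_j$ is a fresh uniform bit. We call this state the \emph{percolation chain}. Its local dimensions are at most $2^{k+2}$, and
\begin{equation}\label{perc-MI}
\sum_{t=1}^k\cI(z_{t-1}:z_{k+t}\mid c)=k\,p^{k+1},
\end{equation}
because the two signals are equal if the $k+1$ controls between them are all $1$, and are independent otherwise. The loss of fidelity is larger by a factor of order $1/p$.

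\begin{proposition}[Percolation Chain]\label{prop:perc}
For the percolation chain $\psi$ and every admissible $\phi$,
\begin{equation}
|\langle\psi|\phi\rangle|\le1-\tfrac18\,(p/100)^k .
\end{equation}
\end{proposition}
\begin{proof}
Suppose not. After a change of phase, $\|\phi-\psi\|\le\frac12(\sqrt p/10)^k$. Let $\psi^{(t)}$ be the normalized projection of $\psi$ onto $u_s=v_s=1$ for all $s>t$. By downward induction from $\phi^{(k)}=\phi$, we construct unit vectors $\phi^{(t)}$ that factorize across $(L_s,R_s)$ for all $s\le t$ and satisfy
\begin{equation}\label{induction}
\varepsilon_t\coloneqq\|\phi^{(t)}-\psi^{(t)}\|\le\tfrac12(\sqrt p/10)^t .
\end{equation}

Let $t\ge1$, so that $\varepsilon_t\le\sqrt p/20$. Put $P=P_{t,1}$, $Q=Q_{t,1}$, and
\begin{equation*}
U=\sqrt p\;U_t(1,1)+\sqrt{1-p}\;U_t(1,0).
\end{equation*}
By Lemma~\ref{lem:switch}, $U$ is a contraction on $L_t$ and $P\psi^{(t)}=\sqrt p\,U\psi^{(t)}$. The operator $G=P-\sqrt p\,U$ thus acts on $L_t$, has norm at most two, and annihilates $\psi^{(t)}$. Since $\|Q\psi^{(t)}\|=\sqrt p$, Eq.~\eqref{norm-product} gives
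\begin{equation*}
\|QG\phi^{(t)}\|=\|Q\phi^{(t)}\|\,\|G\phi^{(t)}\|
\le(\sqrt p+\varepsilon_t)\,2\varepsilon_t\le4\sqrt p\;\varepsilon_t .
\end{equation*}
Also,
\begin{equation*}
QP\bigl(\phi^{(t)}-\psi^{(t)}\bigr)
=QG\phi^{(t)}+\sqrt p\;QU\bigl(\phi^{(t)}-\psi^{(t)}\bigr),
\qquad
QP\psi^{(t)}=p\,\psi^{(t-1)} .
\end{equation*}
It follows that $\|p^{-1}QP\phi^{(t)}-\psi^{(t-1)}\|\le5\varepsilon_t/\sqrt p<1$. Hence $QP\phi^{(t)}\ne0$, and we let $\phi^{(t-1)}$ be its normalization. Normalizing at most doubles the distance to a unit vector, so Eq.~\eqref{induction} holds at $t-1$. The factorizations persist because $P$ acts on $L_s$ and $Q$ acts on $R_s$ for every $s\le t$.

At $t=0$ we have $\varepsilon_0\le1/2$, and thus $|\langle\psi^{(0)}|\phi^{(0)}\rangle|\ge7/8$. In $\psi^{(0)}$, however, $z_0=z_{2k}$ is a uniform bit. Lemma~\ref{lem:fact}(b) bounds the same overlap by $1/\sqrt2$, a contradiction.
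\end{proof}

\begin{theorem}[Instability at Bounded Local Dimension]\label{thm:fixed}
Let $m\le r\le2m-2$ and $k=r-m+1$. There is a constant $C_m$ such that, for all sufficiently large $n$, some pure $n$-partite state with local dimensions at most $2^{k+2}$ satisfies
\begin{equation}
\Delta_m(\psi)\le C_m\,n^{-1/k}(\ln n)^2,
\qquad\qquad
\cF_r(\psi)\le\frac1n .
\end{equation}
\end{theorem}
\begin{proof}
Concatenate $\nu=\lfloor n/(2r-m+3)\rfloor$ padded percolation chains, appending the leftover parties to the last one. Choose $p=100\,(4\ln n/\nu)^{1/k}$, which is less than one for large $n$. Lemmas~\ref{lem:concat} and~\ref{lem:pad} and Proposition~\ref{prop:perc} give
\begin{equation*}
\cF_r\le\bigl(1-\tfrac18(p/100)^k\bigr)^{2\nu}
\le\exp\bigl(-\tfrac\nu4(p/100)^k\bigr)=\frac1n .
\end{equation*}
The same lemmas, Lemma~\ref{lem:window}, and Eq.~\eqref{perc-MI} give
\begin{equation*}
\Delta_m\le\nu kp^{k+1}=k\,100^{k+1}(4\ln n)^{1+1/k}\,\nu^{-1/k}.\qedhere
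\end{equation*}
\end{proof}

For $r=m\ge2$, local dimension eight suffices and the deficit is $O(n^{-1}\log^2n)$. Both uniformity properties of Eq.~\eqref{intro:EEI} therefore fail for hyperchains, and they fail independently of each other.

\section{Examples and Applications}\label{sec:applications}

\subsection{Five Parties and Qubit Chains}

The smallest incidence chain shows why the obvious repair does not work.

\begin{example}\label{ex:five}
For a linear functional $f$ on $V$, write $f(a)$ and $f(b)$ for its values on the bases of a point $a$ and a line $b$. With $k=1$,
\begin{equation}
\psi=\frac1{Mq^{3/2}}\sum_{a,b,f}
|a,f(a)\rangle_{A_1}\,|f(a),a,f\rangle_{A_2}\,|f,b,f(b)\rangle_{A_3}\,
|f(b)\rangle_{A_4}\,|b\rangle_{A_5}.
\end{equation}
Here $\cI(A_1A_2:A_5)=0$ and $\cI(A_1:A_4A_5)\le(\log_2q)/q$. The small correlation comes entirely from incident pairs, for which $f(b)$ determines $f(a)$. Deleting those pairs hardly changes the state. It does, however, make the superposition over $a$ in $A_1A_2$ depend on the line $b$ in $A_5$. Theorem~\ref{thm:main} shows that no other repair succeeds, since $\cF_2(\psi)\le4/q$.
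\end{example}

Large parties can be divided into qubits at a small cost in the ratio $r/m$.

\begin{corollary}[Range Doubling for Qubits]\label{cor:qubits}
For every $\eta\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $m$, some pure state of at most $3m$ qubits satisfies
\begin{equation}
\Delta_m(\psi)\le2^{-\gamma m},
\qquad\qquad
\cF_{\lfloor(2-\eta)m\rfloor}(\psi)\le2^{-\gamma m}.
\end{equation}
\end{corollary}
\begin{proof}
Fix $k$ with $2k/(k+2)>2-\eta$, and put
\begin{equation*}
s=\Bigl\lfloor\frac{m}{(k+2)\,3^{k+1}}\Bigr\rfloor,\qquad
q=2^s,\qquad \ell=3^{k+1}s .
\end{equation*}
Take the state in Theorem~\ref{thm:main}(ii) with $3k+2$ parties, overlap $k+1$, and target range $2k$. Embed each party in $\ell$ consecutive qubits. This uses $(3k+2)\ell\le3m$ qubits.

Since $m\ge(k+2)\ell$, every window of $m$ qubits contains a window of $k+1$ original parties. Applying Lemma~\ref{lem:window} to both chains gives $\Delta_m\le3m\,2^k\,s\,2^{-s}$.

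For large $m$, we have $(2-\eta)m\le2k\ell$. A state of range at most $\lfloor(2-\eta)m\rfloor$ then has range at most $2k$ when its sites are grouped into the original parties. Its fidelity with $\psi$ is at most $(k+1)^2\,2^{-s}$. Both bounds decay exponentially in $m$.
\end{proof}

\subsection{Non-Signalling Channels}

A channel $\cN:AB\to A'B'$ does not signal from $B$ to $A'$ if $\Tr_{B'}\circ\,\cN=\cN_A\otimes\Tr_B$ for some channel $\cN_A:A\to A'$. It is \emph{non-signalling}, or causal \cite{BGNP01}, if this condition and its mirror image both hold. Its normalized Choi state $\omega_{\cN}$ lives on $\bar AA'B'\bar B$, where $\bar A$ and $\bar B$ are reference systems. For a non-signalling channel,
\begin{equation}\label{NS}
\omega_{\bar AA'\bar B}=\omega_{\bar AA'}\otimes\omega_{\bar B},
\qquad
\omega_{\bar AB'\bar B}=\omega_{\bar A}\otimes\omega_{B'\bar B}.
\end{equation}
With the environment as the middle party, these are the HCEI equality conditions for $n=5$ and $m=2$.

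Holenstein \cite{Holenstein09} showed that an approximately non-signalling classical bipartite channel is close to an exact one, on average over the inputs and independently of the alphabets. For unitary quantum channels, continuity of Stinespring dilations \cite{KSW08} makes weak signalling equivalent to weak causal influence \cite{BPTV23}. For general quantum channels, the analogue of Holenstein's statement fails, even with a worst-case hypothesis and an average-case conclusion. We adapt Example~\ref{ex:five} by shifting the line at random, so that incidence is rare for every input.

\begin{theorem}[Instability of Non-Signalling]\label{thm:channel}
For every prime power $q$ there is a channel $\cN:AB\to A'B'$, with all four dimensions at most $q^{18}$, that does not signal from $B$ to $A'$ and satisfies
\begin{equation}\label{almost-NS}
\tfrac12\|\Tr_{A'}\circ\,\cN-\mathcal D\|_\diamond\le\frac1q,
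\end{equation}
where $\mathcal D$ discards both inputs and prepares the maximally mixed state on $B'$. Nevertheless, every non-signalling channel $\cN'$ obeys
\begin{equation}\label{far-NS}
F(\omega_{\cN},\omega_{\cN'})^2\le\frac6q,
\qquad\qquad
\tfrac12\|\cN-\cN'\|_\diamond\ge1-\sqrt{6/q}.
\end{equation}
\end{theorem}
\begin{proof}
Label the lines by $\mathbb Z_M$. Let $f$ run over linear maps $V\to\Fq^4$. Its values on the chosen bases are $f(a)\in\Fq^4$ and $f(b)\in(\Fq^4)^2$. The input $A$ holds a point $a$ and a vector $x\in\Fq^4$, and the input $B$ holds $y\in\mathbb Z_M$. Define $\cN$ by tracing out $E$ from the isometry
\begin{equation}
|a,x\rangle_A|y\rangle_B\longmapsto
\frac1{\sqrt{Mq^8}}\sum_{g\in\mathbb Z_M}\ \sum_{f:\,f(a)=x}
|a,f,g\rangle_{A'}\,|f,g,y\rangle_E\,|f(y+g)\rangle_{B'} .
\end{equation}
The largest of the four dimensions is $\dim A'=M^2q^{12}\le q^{18}$.

The map $\Tr_{B'}\circ\,\cN$ sends $|a,x\rangle\langle a',x'|\otimes|y\rangle\langle y'|$ to $\delta_{yy'}$ times an operator independent of $y$. Thus $B$ does not signal to $A'$. The map $\Tr_{A'}\circ\,\cN$ measures $(a,x,y)$ and outputs $f(b)$, where $b$ is a uniformly random line and $f$ is uniform subject to $f(a)=x$. Unless $a\subset b$, this output is uniform. The map is therefore a mixture of $\mathcal D$ and another channel of weight $(q+1)/M\le1/q$, which proves Eq.~\eqref{almost-NS}.

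The Choi state of $\cN$ is purified by $\psi=M^{-1/2}\sum_{g,a,b}C^0_{ab}\,\psi_{g,a,b}$, where
\begin{equation*}
\psi_{g,a,b}=q^{-6}\sum_f
|a,f(a)\rangle_{\bar A}\,|a,f,g\rangle_{A'}\,|f,g,b-g\rangle_E\,
|f(b)\rangle_{B'}\,|b-g\rangle_{\bar B}
\end{equation*}
are orthonormal. Define $\Psi$ by the same sum with $C^1$ in place of $C^0$. Enlarging $E$ if necessary, choose a purification $\phi$ of $\omega_{\cN'}$ with $|\langle\psi|\phi\rangle|=F(\omega_{\cN},\omega_{\cN'})$.

Let $\phi_g$ be the projection of $\phi$ onto the value $g$ in $A'$. By the first identity in Eq.~\eqref{NS}, $\phi_g$ factorizes across $(\bar AA',\bar B)$. Fix a point $a_0$ and set
\begin{equation*}
U_a=\sum_f|a,f(a)\rangle\langle a_0,f(a_0)|_{\bar A}\otimes|a,f,g\rangle\langle a_0,f,g|_{A'},
\qquad
Q_b=|b-g\rangle\langle b-g|_{\bar B}.
\end{equation*}
Then $\sum_aU_aU_a^\dagger\le\mathbb I$ and $\psi_{g,a,b}=U_a\psi_{g,a_0,b}$. Applying Lemma~\ref{lem:fact}(a) for each $g$, with $\chi_b=\psi_{g,a_0,b}$, gives
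\begin{equation*}
|\langle\psi-\Psi|\phi\rangle|
\le q^{-1/2}M^{-1/2}\sum_g\|\phi_g\|\le q^{-1/2}.
\end{equation*}

Let $\Pi$ project onto the event that the vector $x$ in $\bar A$ belongs to the span of the two vectors in $B'$. Only incident pairs occur in $\Psi$, so $\Pi\Psi=\Psi$. Also, $\|\Psi\|^2=M/(q+1)\le2q$. In $\phi$, the vector $x$ is uniform on $\Fq^4$, and it is independent of $B'$ by the second identity in Eq.~\eqref{NS}. Hence $\|\Pi\phi\|^2\le q^{-2}$ and $|\langle\Psi|\phi\rangle|\le\sqrt{2/q}$.

Altogether, $F(\omega_{\cN},\omega_{\cN'})\le(1+\sqrt2)/\sqrt q\le\sqrt{6/q}$. The diamond distance is at least the trace distance of the Choi states, which completes Eq.~\eqref{far-NS}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $1\le m\le r\le n-2$, a small hyperchain deficit guarantees a nearby state of range $r$, uniformly in the local dimensions, exactly when $r\ge2m-1$ or $n\le2r-m+2$. These are the cases handled by repairing disjoint windows. Outside them, the fidelity can tend to zero together with the deficit, even when the approximating state is mixed and uses larger local spaces. For $m\le r\le2m-2$, the same failure occurs at bounded local dimension on long chains. The recovery estimate of Ref.~\cite{Gharahi26} therefore cannot be strengthened to an analogue of the cycle bound at any overlap $m\ge2$.

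We have not determined the optimal rates. The incidence chain uses a number of qubits per party that is exponential in $k$, and a smaller construction would improve the constant in Corollary~\ref{cor:qubits}. The exponent $1/k$ in Theorem~\ref{thm:fixed} is also not claimed to be optimal. It would be interesting to know whether a similar lower bound on the range holds for approximate quantum cellular automata, whose unitarity is not shared by the channels constructed here.

\end{document}
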